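# The Price of Data Reuse in Stochastic Gradient Descent Is Linear in the Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an iterative learning algorithm can follow the population loss while reusing the same $n$ examples. When an iterate holds $m$ nats about the data, information-theoretic bounds show that training averages at that iterate are biased by order $\sqrt{m/n}$. We show that adaptively reweighting the examples reduces the error to $\widetilde O(1/\sqrt n+m/n)$, simultaneously at all steps. Here $m$ measures the information in a single iterate, and the number of steps enters only through logarithms. For stochastic gradient descent (SGD) on any Lipschitz loss with $d$ parameters, this yields a minibatch sampling rule whose gradient bias stays at $\widetilde O(1/\sqrt n+d/n)$ for any polynomial number of passes. We prove that no estimator based on the observed gradients does better. As a consequence, $\widetilde O(d/\varepsilon+1/\varepsilon^2)$ examples suffice to find an $\varepsilon$-stationary point of a non-convex population loss.

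## 1 Introduction

The analysis of SGD is simplest during its first pass over the data. Every minibatch gradient is then an unbiased estimate of the population gradient, so guarantees on optimization are also guarantees on generalization. From the second pass on, the iterate depends on the examples at which it is evaluated. This paper asks how much that dependence must cost when the loss is non-convex and training is long.

Stability arguments give strong answers for convex losses, but their non-convex versions deteriorate exponentially in the sum of the stepsizes (Hardt et al., 2016). The information-theoretic approach of Russo and Zou (2016) and Xu and Raginsky (2017) bounds the bias at an iterate $W$ by order $\sqrt{I(W;S)/n}$, where $S$ is the data set. Pensia et al. (2018) applied it to noisy SGD. Neu et al. (2021) extended it to SGD itself by adding noise only in the analysis, an idea refined by Wang and Mao (2022) and Peng et al. (2026).

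Neu et al. point out two difficulties with their analysis. It pays for the information in the whole path. It also involves the distance between minibatch and population gradients, which is hard to control after the first pass. Even with these difficulties removed, the square root would remain, and for a model with $d$ parameters it corresponds to the uniform-convergence rate $\sqrt{d/n}$.

A second line of work, adaptive data analysis, allows empirical averages to be replaced by better estimators (Dwork et al., 2015a). Noise addition or subsampling answers $T$ adaptive queries with error $\widetilde O(T^{1/4}/\sqrt n)$ (Bassily et al., 2016; Blanc, 2025). No estimator withstands much more than $n^2$ queries from an unrestricted analyst (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Zrnic and Hardt (2019) obtain square-root bounds for analysts whose state evolves like a dynamical system, and Livni (2022) asks how many examples are needed to supply gradient descent with accurate gradients.

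Our main contribution is to determine the price of reuse in long runs, up to logarithmic factors. If each iterate holds at most $m$ nats about the data, the optimal error is
$$
\frac1{\sqrt n}+\frac mn .
$$
The information term is the square of the classical one, and the information in the path plays no role. In particular, a model with up to $\sqrt n$ parameters can be trained for polynomially many passes while each gradient is estimated about as accurately as a single fixed mean. The upper bound needs no convexity, smoothness or injected noise. It does require adaptive weights on the examples, and we show that uniform weights cannot achieve it.

Our estimator is a tower of holdout sets. Each level reweights its examples to agree with the level above, and periodically erases what it has learned. The main step is to show that every level consults the next one much less often than it is consulted itself. Several ingredients come from earlier work. Charging a holdout only for disagreements is due to Dwork et al. (2015b) and Blum and Hardt (2015). Learning from those disagreements is the principle behind private multiplicative weights (Hardt and Rothblum, 2010). Our lower bound implements an interactive fingerprinting attack (Steinke and Ullman, 2015) with few parameters. The expression $d/\varepsilon+1/\varepsilon^2$ previously appeared as the sample complexity of empirical risk minimization for convex losses (Carmon et al., 2024).

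**Notation.** We write $P$ for the data distribution and $Pf=\mathbb E f(Z)$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$. For vectors they are Euclidean. The letters $c,C$ denote positive absolute constants, and $\varepsilon,\delta\in(0,1/2)$. The symbol $\widetilde O$ hides fixed powers of logarithms of the problem parameters, including the number of steps and $1/\delta$. All maps are assumed measurable.

## 2 Background

Let $S=(Z_1,\dots,Z_n)$ be drawn i.i.d. from $P$. An *iterative algorithm* starts from a state $W_1$ independent of $S$. In round $t\le T$, the pair $(t,W_t)$ determines a query $q_t:\mathcal Z\to[-1,1]$. An *estimator* sees $q_t(Z_1),\dots,q_t(Z_n)$ and returns an answer $a_t$, meant to approximate $Pq_t$. The next state is a function of $(t,W_t,a_t,\omega_t)$, where $\omega_t$ is a fresh random seed. The state is the algorithm's entire memory. The algorithm may depend on $P$, and the estimator need not know how it works.

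We say that $W$ *holds at most $m$ nats* if there is a distribution $\pi$ such that
$$
\mathbb E\left[\frac{\mathrm dP_{W,S}}{\mathrm d(\pi\otimes P_S)}(W,S)\right]\le e^m .
$$
This is the order-two Rényi version of mutual information, and it implies $I(W;S)\le m$. Any $W$ with at most $e^m$ possible values satisfies it with $\pi$ uniform. By Cauchy–Schwarz, every event $E$ then obeys
$$
\mathbb P\big[(W,S)\in E\big]\le\sqrt{e^m\,(\pi\otimes P_S)(E)} \tag{1}
$$
(cf. Esposito et al., 2021). Together with Hoeffding's inequality, (1) gives the classical error $\widetilde O(\sqrt{(m+1)/n})$ for empirical averages.

For optimization, we consider a loss $\ell(w,z)$ that is differentiable in $w\in\mathbb R^d$, with gradient normalized so that $\|g(w,z)\|\le1$. The population loss is $F(w)=\mathbb E\ell(w,Z)$ and its gradient is $\bar g(w)$. A *gradient estimator* sees the iterate $W_t$ and the vectors $g(W_t,Z_i)$, and returns a vector $\hat g_t$.

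## 3 Generalization guarantees for multi-pass SGD

Our main result is the following.

**Theorem 1.** *Let $m\ge0$ and*
$$
n\ge C\left(\frac m\varepsilon+\frac1{\varepsilon^2}\right)\log^{23}\frac{2T}{\varepsilon\delta}.
$$
*There is a deterministic estimator, which is allowed to give up, such that for every distribution and every iterative algorithm the following hold with probability at least $1-\delta$.*

1. *Every answer released before giving up satisfies $|a_t-Pq_t|\le\varepsilon$.*
2. *If each of $W_1,\dots,W_T$ holds at most $m$ nats, the estimator does not give up.*

*The estimator uses $O(nT)$ arithmetic operations in total.*

To keep all states defined, an estimator that has given up returns zero in the remaining rounds. The proof is in Section 4.

The hypothesis concerns each state separately, so the path may determine the entire data set. The first conclusion needs no information bound: underestimating $m$ can make the estimator give up, but it does not make the released answers wrong. Since the queries may include bounded losses, the theorem also gives an estimate of the test loss at every step.

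### 3.1 SGD with adaptively sampled minibatches

Consider SGD with parameters stored in $b$ bits each:
$$
W_{t+1}=\operatorname{round}\Big(W_t-\frac{\eta_t}{|J_t|}\sum_{i\in J_t}g(W_t,Z_i)\Big). \tag{2}
$$
The indices in $J_t$ are drawn independently from a distribution $\nu_t$ on $[n]$. The schedules of stepsizes and batch sizes are fixed but arbitrary.

**Theorem 2.** *With $n=\widetilde O(bd/\varepsilon+1/\varepsilon^2)$ examples, each of the following can be achieved with probability at least $1-\delta$.*

1. *For any optimizer whose state consists of $O(d)$ numbers of $b$ bits, a gradient estimator returns $\hat g_t$ with $\|\hat g_t-\bar g(W_t)\|\le\varepsilon$ for all $t\le T$.*
2. *A rule for choosing $\nu_t$ from the observed gradients makes the iterates (2) satisfy*
$$
\Big\|\sum_{i=1}^n\nu_t(i)\,g(W_t,Z_i)-\bar g(W_t)\Big\|\le\varepsilon\qquad\text{for all }t\le T.
$$

The proof is in Appendix A. The first part covers momentum, iterate averaging, AdaGrad and Adam. The second part changes only which examples SGD sees. Under this sampling rule, the mean squared distance between the minibatch and population gradients is at most $1/|J_t|+\varepsilon^2+4\delta$ in every pass.

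### 3.2 Guarantees for non-convex loss functions

**Corollary 3.** *Suppose that $\bar g$ is $\mu$-Lipschitz and $F(w_1)-\inf F\le\Delta$. Then*
$$
n=\widetilde O\left(\frac d\varepsilon+\frac1{\varepsilon^2}\right)
$$
*examples suffice to find $W$ with $\|\nabla F(W)\|\le\varepsilon$ with probability at least $1-\delta$. The dependence on $\mu\Delta$ is polylogarithmic.*

*Proof.* Use Theorem 2 with accuracy $\varepsilon/8$, and round each estimate to the lattice $\frac{\varepsilon}{8\sqrt d}\mathbb Z^d$. The resulting $\hat g_t$ has error at most $\varepsilon/4$. Run $W_{t+1}=W_t-\hat g_t/\mu$ from $w_1$. The estimates are always bounded and the iterates stay on a lattice, so $b=O(\log(Td/\varepsilon))$ bits per coordinate suffice.

Stop when $\|\hat g_t\|\le3\varepsilon/4$, at which point $\|\bar g(W_t)\|\le\varepsilon$. Every earlier step decreases $F$ by at least
$$
\frac1\mu\left(\frac{\|\hat g_t\|^2}2-\frac\varepsilon4\|\hat g_t\|\right)\ge\frac{\varepsilon^2}{11\mu}.
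$$
Hence $T=1+\lceil11\mu\Delta/\varepsilon^2\rceil$ steps are enough. ∎

Foster et al. (2019) ask for the sample complexity of this problem. For constant $\mu$ and $\Delta$, the rates compare as follows, up to logarithms.

| Method | Population gradient norm |
|---|---|
| Single-pass SGD (Ghadimi and Lan, 2013) | $n^{-1/4}$ |
| Variance reduction, smooth individual losses (Fang et al., 2018) | $n^{-1/3}$ |
| Uniform convergence of gradients (Mei et al., 2018) | $\sqrt{d/n}$ |
| Corollary 3 | $n^{-1/2}+d/n$ |

For $d=n^\alpha$ with $0<\alpha<2/3$, the new rate is polynomially better than all three. For $d\le\sqrt n$ it is optimal among all learning algorithms. To see this, take $\ell(w,z)=4\varepsilon\sqrt{1+w^2}+zw$ in one dimension, where $z\in\{\pm\frac12\}$ has mean $\pm2\varepsilon$. An $\varepsilon$-stationary point reveals the sign of the mean, which takes $\Omega(\varepsilon^{-2})$ examples.

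### 3.3 Comparison with uniform sampling, and optimality

Uniform weights incur the square-root bias after one step.

**Proposition 4.** *For $2\le d\le n$, there are a $3$-Lipschitz loss and a distribution for which the empirical gradient at the second iterate of full-batch gradient descent has bias at least $c\sqrt{d/n}$.*

*Proof.* Let $k=d-1$, let $z$ be uniform on $\{\pm1\}^k$, and set
$$
\ell((u,s),z)=-\frac{\langle u,z\rangle}{\sqrt k}+\frac{\sin(\sqrt{nk}\,s)\,\sin(\sqrt n\langle u,z\rangle)}{\sqrt{nk}}.
$$
A unit step from the origin leads to $s=0$ and $u=\sum_iZ_i/(n\sqrt k)$. There $\partial_s\ell=\sin(\sqrt n\langle u,z\rangle)$, whose population mean is zero by symmetry. Its expected empirical mean is
$$
\sin\big(\sqrt{k/n}\big)\cos\big(1/\sqrt{nk}\big)^{(n-1)k}\ge\tfrac12\sin\big(\sqrt{k/n}\big).\qquad∎
$$

The linear term cannot be removed by any estimator, even for plain gradient descent.

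**Theorem 5.** *Let $d\ge C$ and $n\ge1$. For every gradient estimator, possibly randomized, there are an infinitely differentiable $1$-Lipschitz loss on $\mathbb R^d$, a distribution, an initial point and a constant stepsize $\eta$ with the following property. With probability at least $1/100$, the iteration $W_{t+1}=W_t-\eta\hat g_t$ satisfies*
$$
\max_{t\le d^2}\|\hat g_t-\bar g(W_t)\|\ge c\min\Big\{1,\frac{d}{n\log d}\Big\}.
$$

The proof is in Appendix B. It also gives the lower bound $c\min\{1,m/(n\log m)\}$ in the setting of Theorem 1 when $m\ge C$ and $T\ge m^2$. The term $1/\sqrt n$ is already necessary for one query. Thus, for $d^2\le T\le\operatorname{poly}(d/\varepsilon)$, supplying gradient descent with $\varepsilon$-accurate gradients has sample complexity $\widetilde\Theta(d/\varepsilon+1/\varepsilon^2)$.

## 4 Analysis

The following calculation motivates the construction. Consider a stretch of $K=1/\gamma$ queries, starting from a state that holds $m$ nats. On these queries, the sampling error of a data set behaves like the inner product with a single function of squared norm about $(m+K)/n$. A perceptron can learn this function to accuracy $\gamma$ from about $(m+K)/(n\gamma^2)$ corrections. This is far fewer than $K$ precisely when
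$$
\gamma\gg\frac mn+\frac1{\sqrt n}.
$$
The data set that supplies the corrections is then used less often than the first one. After logarithmically many repetitions of this idea, the last data set never has to supply a correction.

### 4.1 The estimator

Set
$$
L=\lceil\log_2T\rceil+2,\qquad K=\Big\lceil\frac{10^7L^7}\varepsilon\Big\rceil,\qquad\gamma=\frac1K,\qquad\rho^2=\frac{\gamma}{10^7L^7},\qquad R_j=10(L-j)\rho .
$$
Note that $\gamma\le\rho\le1$. Split the data into disjoint parts $S_1,\dots,S_L$ of size $n_0=\lfloor n/L\rfloor$. With $\Lambda=\log(2T/(\varepsilon\delta))$, the assumption on $n$ ensures
$$
n_0\rho^2\ge C_0(m+K\Lambda) \tag{3}
$$
for an absolute constant $C_0$ that we may take as large as needed.

Let $P_j$ be the empirical distribution of $S_j$ and $\|\cdot\|_j$ the norm of $L^2(P_j)$. Level $j$ keeps a function $h_j$ and a counter, both initially zero. Its estimate of a query is
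$$
p_j(q)=P_j\big[(1+h_j)q\big].
$$
Given the current query $q$, the estimator repeatedly makes the first applicable *move* in the following list, until it has answered.

1. **Shrink.** If $\|h_j\|_j>R_j$ for some $j$, take the largest such $j$ and multiply $h_j$ by $1-\frac1{10L}$. This move has *rank* $j$.
2. **Correct.** If $|p_{j+1}(q)-p_j(q)|>2\gamma$ for some $j<L$, take the largest such $j$. Add $\sigma\gamma q$ to each of $h_1,\dots,h_j$, where $\sigma$ is the sign of $p_{j+1}(q)-p_j(q)$. This move has rank $j$.
3. **Answer.** Release $p_1(q)$, clipped to $[-1,1]$ and rounded to a multiple of $\gamma$. This move has rank $0$.

A move of rank $i$ is *visible* to levels $1,\dots,i+1$, and it increments their counters. When a counter reaches $K$, that level and all lower levels are *reset*: their functions and counters return to zero. The resets of a level divide the run into its *epochs*. The estimator gives up after a correction of rank $L-1$, or after $2T$ moves.

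The function $h_L$ is always zero. Every $h_j$ receives at most $K$ increments per epoch, so $\|h_j\|_\infty\le1$. Only the values of $h_j$ on $S_j$ have to be stored, and each move therefore costs $O(n)$ operations.

### 4.2 The sampling error within an epoch

**Lemma 6.** *Suppose that each state holds at most $m$ nats. With probability at least $1-\delta/2$, the following hold for every level $j$ and each of its epochs.*

*(a) Before every move, with $q$ the current query,*
$$
\max\big\{|(P_j-P)(h_jq)|,\ |(P_j-P)h_j^2|\big\}\le\rho\|h_j\|+\rho^2 .
$$

*(b) Let $q^1,\dots,q^r$ be the queries that are current at the visible moves of the epoch. There is $\theta\in L^2(P)$ with $\|\theta\|\le\rho$ and*
$$
|(P_j-P)q^s-\langle\theta,q^s\rangle|\le\rho^2\qquad\text{for all }s\le r.
$$
*In the first epoch, we may also require $\|\theta\|^2\le r\gamma\rho^2$.*

*Proof.* Fix a level $j$ and a round $t$, and consider epochs whose first move is made in round $t$.

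A *script* is a list of $r\le K$ moves visible to level $j$. Each entry gives the position of the move within the epoch, its type and rank, and its sign or released value. There are at most $e^{Cr\Lambda}$ scripts of length $r$.

Given a script, a starting state $w$, the seeds $\omega_t,\omega_{t+1},\dots$ and the sets $S_1,\dots,S_{j-1}$, we define a *replay* of at most $2T$ moves. Levels $1,\dots,j$ start at zero. At a position listed in the script, apply the listed move to those levels and to the algorithm. At any other position, make the first applicable move among those of rank at most $j-2$, and stop if there is none. Such moves involve only $S_1,\dots,S_{j-1}$. Resets below level $j$ are computed from the counters.

The replay never reads $S_j$. With $w=W_t$ and the true script, it reproduces the queries and the function $h_j$ throughout the true epoch. This is because all levels up to $j$ start the epoch at zero, and the data and functions of levels $j$ and above affect the lower levels only through listed moves.

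First suppose that $w$ is drawn independently of $S$, from the distribution $\pi$ associated with $W_t$. Then all replayed functions are independent of $S_j$. For a fixed $f$ with $\|f\|_\infty\le1$ and $u\le1$, Bernstein's inequality gives
$$
\mathbb P\Big[|(P_j-P)f|>\frac u2\|f\|+\frac{u^2}4\Big]\le2e^{-cn_0u^2}. \tag{4}
$$
Take $u=\rho$. For every script, apply (4) to $h_jq$ and $h_j^2$ at every position. Also apply it to $f_x=\sum_sx_sq^s$, for $x$ in a $(u^2/8)$-net of the unit $\ell_1$-sphere in $\mathbb R^r$. This net can be chosen with at most $(24/u^2)^r\le e^{Cr\Lambda}$ points.

If none of these deviations occurs, then (a) holds. By approximation and homogeneity, so does
$$
|(P_j-P)f_x|\le u\|f_x\|+u^2\|x\|_1\qquad\text{for all }x\in\mathbb R^r. \tag{5}
$$
By (3), the probability that some deviation occurs is at most
$$
\exp(CK\Lambda-cn_0\rho^2)\le e^{-m}\Big(\frac{\delta}{4LT}\Big)^2 .
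$$
The seeds from round $t$ on are independent of $(W_t,S)$. Hence (1) bounds the corresponding probability for $w=W_t$ by $\delta/(4LT)$. A union bound over $j$ and $t$ costs $\delta/4$.

The first epoch starts from $W_1$, which is independent of $S$, so it needs no change of measure. For scripts of length $r\ge1$ we may then take $u^2=r\gamma\rho^2\le\rho^2$ in (5). By (3), the total failure probability over all levels is at most
$$
L\sum_{r\ge1}\exp(Cr\Lambda-cn_0r\gamma\rho^2)\le\delta/4 .
$$

Finally, the right-hand side of (5) is the support function of the compact convex set
$$
\big\{(\langle\theta,q^s\rangle)_{s\le r}:\|\theta\|\le u\big\}+[-u^2,u^2]^r .
$$
The vector $((P_j-P)q^s)_{s\le r}$ therefore belongs to this set, which proves (b). When $r=0$ we take $\theta=0$. ∎

### 4.3 Counting the moves

Let $U_j$ and $V_j$ be the total numbers of corrections and shrinks of rank $j$. Put $N_j=U_j+V_j$, and let $N_0\le T$ be the number of answers. The number of moves visible to level $j$ is $M_j=\sum_{i\ge j-1}N_i$.

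**Lemma 7.** *On the event of Lemma 6,*
$$
\sum_{j=1}^{L-1}(800L^3)^jN_j\le T/6 .
$$

*Proof.* Let $\theta_j$ be the function that Lemma 6(b) provides for the current epoch of level $j$. It is chosen with hindsight and is used only in the analysis. For $j<L$, define
$$
y_j=h_{j+1}+\theta_{j+1}-\theta_j,\qquad\Phi_j=\|h_j-y_j\|^2 .
$$

Lemma 6(a) implies that before every move
$$
\|h_j\|_j-\rho\le\|h_j\|\le\|h_j\|_j+2\rho. \tag{6}
$$
Corrections occur only when no shrink is due, so we always have $\|h_j\|_j\le R_j+\gamma$. Consequently, before every move,
$$
\|h_j\|\le R_j+3\rho\le10L\rho,\qquad\Phi_j\le400L^2\rho^2 . \tag{7}
$$
At the start of the run, $\Phi_j=\|\theta_{j+1}-\theta_j\|^2\le4\gamma\rho^2M_j$. We now follow the changes of $\Phi_j$.

*A correction of rank $j$.* This move is visible to levels $j$ and $j+1$. For $i\in\{j,j+1\}$, Lemma 6 and (7) give
$$
|p_i(q)-Pq-\langle\theta_i+h_i,q\rangle|\le2\rho^2+\rho\|h_i\|\le12L\rho^2 .
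$$
Hence $\sigma\langle y_j-h_j,q\rangle\ge2\gamma-24L\rho^2\ge\gamma$. Adding $\sigma\gamma q$ to $h_j$ decreases $\Phi_j$ by at least $2\gamma^2-\gamma^2=\gamma^2$.

*A shrink of rank $j$.* No shrink is due at level $j+1$, so (6) gives $\|y_j\|\le R_{j+1}+4\rho$. It also gives $\|h_j\|\ge R_j-\rho$. Thus $\|h_j\|-\|y_j\|\ge5\rho$ and $\|h_j\|\ge9\rho$. With $\kappa=1/(10L)$, the decrease of $\Phi_j$ is
$$
2\kappa\langle h_j-y_j,h_j\rangle-\kappa^2\|h_j\|^2\ \ge\ \kappa\|h_j\|\big(10\rho-\kappa\|h_j\|\big)\ \ge\ \frac{\rho^2}L .
$$

*All other changes.* A correction of higher rank adds the same function to $h_j$ and $h_{j+1}$, so it leaves $\Phi_j$ unchanged. The only remaining operations that affect $\Phi_j$ are shrinks of rank $j+1$ and resets of level $j$, which include all resets of level $j+1$. By (7), each of them raises $\Phi_j$ by at most $400L^2\rho^2$. Level $j$ is reset at most $\sum_{i\ge j}M_i/K\le L\gamma M_j$ times.

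Set $X_j=\gamma^2U_j+\rho^2V_j/L$ and $X_L=0$. Since $\Phi_j\ge0$, its total decrease is at most its initial value plus its total increase. Therefore
$$
X_j\le4\gamma\rho^2M_j+400L^2\rho^2(L\gamma M_j+V_{j+1})\le404L^3\gamma\rho^2M_j+400L^3X_{j+1}.
$$
Let $\lambda=800L^3$ and $Y=\sum_{j=1}^{L-1}\lambda^jN_j$. Multiply the last inequality by $\lambda^j$, sum over $j$, and absorb the final term into the left-hand side. Since $\sum_j\lambda^jM_j\le2\lambda(T+Y)$, this gives
$$
\sum_j\lambda^jX_j\le1616\,\lambda L^3\gamma\rho^2\,(T+Y).
$$
Because $\rho\ge\gamma$, we have $N_j\le LX_j/\gamma^2$. Thus
$$
Y\le1616\cdot800\cdot\frac{L^7\rho^2}{\gamma}(T+Y)\le\frac{T+Y}7,
$$
which is the claim. ∎

**Proof of Theorem 1.** Consider an auxiliary run in which the comparison between levels $L-1$ and $L$ is omitted. Its queries are independent of $S_L$. By Hoeffding's inequality and (3), with probability at least $1-\delta/2$ they all satisfy $|(P_L-P)q_t|\le\gamma$.

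The true run agrees with the auxiliary run until the estimator gives up. Whenever it answers, adjacent estimates differ by at most $2\gamma$, and $p_L(q_t)=P_Lq_t$. Including the rounding error,
$$
|a_t-Pq_t|\le\gamma+2(L-1)\gamma+\gamma\le\varepsilon .
$$
This proves the first conclusion.

Under the information bound, Lemmas 6 and 7 show that with probability at least $1-\delta/2$ there are at most $7T/6$ moves and $N_{L-1}\le T/(800L^3)^{L-1}<1$. Neither condition for giving up is then met. ∎

## 5 Extensions

### 5.1 Overparametrized models

Theorem 1 measures memory in nats, so it also applies when $d\gg n$. As an example, consider Langevin dynamics with inverse temperature $\beta$ and weight decay $\lambda$:
$$
W_{t+1}=(1-\eta\lambda)W_t-\eta\hat g_t+\sqrt{2\eta/\beta}\,\xi_t,\qquad\xi_t\sim\mathcal N(0,I),\quad0<\eta\lambda\le1 . \tag{8}
$$

**Proposition 8.** *With $n=\widetilde O\big(\beta/(\lambda\varepsilon)+1/\varepsilon^2\big)$ examples, a gradient estimator achieves $\|\hat g_t-\bar g(W_t)\|\le\varepsilon$ at all $T$ steps of (8), with probability at least $1-\delta$. Both $d$ and $T$ enter only through logarithms.*

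The proof, in Appendix C, shows that each state holds $O(\beta/\lambda)$ nats. It uses no mixing or dissipativity assumption on the loss.

### 5.2 Non-smooth losses

Suppose that $\ell(\cdot,z)$ is only $1$-Lipschitz, and average it over a ball of radius $r$. The averaged loss is $1$-Lipschitz and has an $O(\sqrt d/r)$-Lipschitz gradient. The gradient of the averaged population loss lies in the Goldstein $r$-subdifferential of $F$ (Lin et al., 2022).

Corollary 3 therefore finds an $(r,\varepsilon)$-Goldstein stationary point of $F$ from $\widetilde O(d/\varepsilon+1/\varepsilon^2)$ examples, with only polylogarithmic dependence on $1/r$. The optimal single-pass method uses $O(\Delta/(r\varepsilon^3))$ examples (Cutkosky et al., 2023).

## 6 Discussion

The bound $\sqrt{m/n}$ correctly describes the bias of an empirical average, but most of this bias can be learned from the data and removed. The remainder $m/n$ has a concrete source. With $m$ nats, an algorithm can record which members of a subpopulation of mass about $m/n$ are in the training set, and then ask about the others.

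Our answers need not be close to the empirical averages. This is why they are compatible with the lower bounds of Ullman et al. (2018) and Lyu and Talwar (2024), which require accuracy on both the sample and the population.

The results have several limitations. They concern an adaptive sampling rule, and Proposition 4 shows that they fail for uniform weights. The rule examines all $n$ gradients at each step, and our logarithmic factors are far too large for practical use. The information hypothesis is of Rényi type, and we do not prove a version for Shannon mutual information.

Finally, Theorem 5 concerns the estimation of gradients along a trajectory. For the weaker task of finding one stationary point, we have shown Corollary 3 to be optimal only when $d\le1/\varepsilon$. We leave open whether the rate $n^{-1/2}$ remains attainable for that task up to $d\approx n$.

## Appendix A. The proof of Theorem 2

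We reduce vector queries to scalar queries as in Feldman et al. (2017), using Kashin's representation (Lyubarskii and Vershynin, 2010). It states that there is an absolute constant $C_1$ such that, for every $d$, some $A\in\mathbb R^{d\times2d}$ with $AA^\top=I$ has the following property. Every $x$ in the unit ball can be written as
$$
x=\frac{C_1}{\sqrt d}A\,\chi(x)\qquad\text{with }\chi(x)\in[-1,1]^{2d}.
$$

For the first part, at each step ask the $2d$ queries $z\mapsto\chi_k(g(W_t,z))$. Collect the answers in a vector $a$ and return $\hat g_t=C_1Aa/\sqrt d$. Scalar accuracy $\varepsilon/(\sqrt2C_1)$ gives Euclidean accuracy $\varepsilon$.

Between scalar queries, the state consists of the optimizer's state and at most $2d$ answers, each with $2K+1$ possible values. It therefore holds $O(bd+d\log K)$ nats. Theorem 1 with $2dT$ rounds completes this part.

For the second part, put $e=\varepsilon/4$ and split $S$ into halves $S'$ and $S''$. Compute $\hat g_t$ from $S''$ with accuracy $e$ and failure probability $\delta/2$. Let $\nu_t$ be supported on $S'$ and chosen so that its weighted gradient is as close as possible to $\hat g_t$. Conditionally on $S'$, this is an optimizer to which the first part applies.

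It remains to show that, for each of the $2^{bd}$ possible iterates $w$, the convex hull of $\{g(w,Z):Z\in S'\}$ comes within $e$ of $\bar g(w)$. The weighted gradient is then within $3e\le\varepsilon$ of $\bar g(W_t)$.

If this fails at $w$, separation gives a unit vector $u$ in a fixed $(e/4)$-net of the sphere such that
$$
\langle u,\bar g(w)-g(w,Z)\rangle>e/2\qquad\text{for every }Z\in S'.
$$
For a fresh example, the left-hand side has mean zero and lies in $[-2,2]$. It is therefore at most $e/2$ with probability at least $e/5$. The total failure probability is at most $2^{bd}(12/e)^d\exp(-\lfloor n/2\rfloor e/5)$, which is below $\delta/2$ for the stated sample size. ∎

## Appendix B. The proof of Theorem 5

We first describe a scalar attack with small memory, and then express it as gradient descent.

**The scalar attack.** Let $N\ge10^4$, $T_0=(200N)^2$ and $p=\frac1{20}\min\{1,N/n\}$. An example is uniform on $[N]$ with probability $p$, and is a dummy symbol otherwise. Let $I\subseteq[N]$ be the set of sampled elements, so that $\mathbb E|I|\le N/20$.

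For each round $t\le T_0$, independently draw:

- a bias $\vartheta_t$, uniform on $[-1,1]$;
- signs $x_{1,t},\dots,x_{N,t}$ that are conditionally independent with mean $\vartheta_t$;
- a threshold $\tau_t$, uniform on $[-p,p]$.

These variables are drawn in advance and form part of the description of the algorithm.

The algorithm keeps a score for each $i\in[N]$, initially zero. Element $i$ is *active* while its score has absolute value at most $H=10\sqrt{T_0}+1$. The query is $q_t(i)=x_{i,t}$ on active elements and zero elsewhere. On receiving $a_t$, the algorithm computes $b_t=\operatorname{sign}(a_t-\tau_t)$. It adds $b_t(x_{i,t}-\vartheta_t)$, rounded to a multiple of $1/T_0$, to each active score. The estimator may be told $b_t$.

Let $f_t$ be $a_t/p$ clipped to $[-1,1]$, which is the mean of $b_t$ over $\tau_t$. Let $s_i$ be the sum of the unrounded increments of element $i$. It stays within $1$ of the score, so $|s_i|\le H+3$.

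Condition on the sample and the past, and let $\psi(\vartheta)$ be the conditional mean of $f_t$ given $\vartheta_t=\vartheta$. The estimator sees only the signs of the active elements of $I$. Differentiating their product distribution and integrating by parts gives the fingerprinting identity (cf. Bun et al., 2017):
$$
\mathbb E\Big[b_t\sum_{i\in I\text{ active}}(x_{i,t}-\vartheta_t)\Big]=\mathbb E\big[(1-\vartheta_t^2)\psi'(\vartheta_t)\big]=2\mathbb E[\vartheta_tf_t]\ge\frac23-2\mathbb E|f_t-\vartheta_t| .
$$
Summed over $t$, the left-hand side is at most $N(H+3)\le0.051\,T_0$. Hence
$$
\frac1{T_0}\sum_t\mathbb E|f_t-\vartheta_t|>0.3 . \tag{9}
$$

For $i\notin I$, the process $s_i$ is a martingale whose increments have variance at most one. By Kolmogorov's inequality, such an element is deactivated with probability at most $1/100$. It follows that
$$
\mathbb E\big|Pq_t/p-\vartheta_t\big|\le\frac1{20}+\frac1{100}+\frac1{\sqrt N}\le0.07 .
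$$
If all answers had error at most $p/10$ with probability at least $0.98$, then $\mathbb E|f_t-\vartheta_t|\le0.1+0.04+0.07$, contradicting (9). So no estimator achieves this accuracy.

Including the round number, the attack has $e^{O(N\log N)}$ states. Taking $N=\lfloor cm/\log m\rfloor$ and fixing the random description by averaging gives the lower bound stated for Theorem 1.

**The gradient-descent instance.** Take $N=\lfloor cd/\log d\rfloor$, so that $3T_0\le d^2$ and there are at most $2^{d-1}$ states. By a volume argument, the unit ball of $\mathbb R^{d-1}$ contains $2^{d-1}$ points at mutual distance at least $1/2$. Assign such points $v_x$ to the states $x$ by a uniformly random injection.

Write $w=(v,y)\in\mathbb R^{d-1}\times\mathbb R$. For a state $x$ of round $t\le T_0$, let $q_x$ be its query and $x(b)$ its successor when $b_t=b$. Define the loss locally by
$$
\ell(w,z)=
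\begin{cases}
\frac12\|v-v_x\|^2+\frac12(y-2)^2-y\,q_x(z)&\text{near }(v_x,0),\\[2pt]
\frac12\|v-v_x\|^2+\frac12(y-2)^2-|y-2-\tau_t|&\text{near }(v_x,2),\\[2pt]
\frac12\|v-v_{x(b)}\|^2+\frac12y^2&\text{near }(v_x,2+b),\ b=\pm1 .
\end{cases}
$$
Replace the absolute value by a smooth $1$-Lipschitz function that agrees with it outside distance $p/(100T_0)$ of its kink. Multiply each piece by a smooth radial cutoff that equals one within radius $1/10$ of its center and vanishes beyond radius $1/5$. The supports are disjoint. The sum of the pieces is therefore infinitely differentiable and has an absolute Lipschitz constant.

Run gradient descent with stepsize one from $(v_{x_1},0)$, where $x_1$ is the initial state. Suppose that all gradient errors are at most $p/10$ and that the smoothed kinks are avoided. Then three steps take the iterate from $(v_x,0)$ successively to
$$
(v_x,\,2+Pq_x),\qquad(v_x,\,2+b_t),\qquad(v_{x(b_t)},\,0),
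$$
each up to an error of $p/10$. Here $a_t$ is the value of $y-2$ after the first step, and $b_t=\operatorname{sign}(a_t-\tau_t)$. In particular, $|a_t-Pq_x|\le p/10$.

A scalar estimator can simulate this interaction. All gradients can be computed from the values $q_x(Z_i)$, the bits $b_t$ and the labels of the visited states. These labels form a uniform sample without replacement, so the simulator can draw them itself. If the iterate leaves the prescribed balls, the simulator answers zero from then on. Since $\tau_t$ is independent of $a_t$, some smoothed kink is hit with probability at most $1/100$.

A gradient estimator with all errors at most $p/10$, with probability at least $0.99$ on every instance, would thus yield a scalar estimator with the same accuracy and success probability at least $0.98$. We have shown that this is impossible. Rescaling the loss and the stepsize by an absolute constant makes the loss $1$-Lipschitz. ∎

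## Appendix C. The proof of Proposition 8

Use the queries of Appendix A, so that $\hat g_t=Av_t$, where $v_t$ is $C_1/\sqrt d$ times the vector of answers. Then $\|v_t\|\le\sqrt2C_1$ always.

Put $\sigma^2=2\eta/\beta$ and $\alpha=1-\eta\lambda$, and draw $\zeta_t\sim\mathcal N(0,I_{2d})$. After the $k$-th answer, the algorithm stores only $y_k=\zeta_{t,k}-\eta v_{t,k}/\sigma$. After all $2d$ answers, it sets $W_{t+1}=\alpha W_t+\sigma Ay$ and discards $y$. This implements (8), because $A\zeta_t\sim\mathcal N(0,I_d)$.

We bound the information in the state $(W_t,y_1,\dots,y_k)$. Let $\pi$ be its distribution when all answers are zero. Following the shifting idea of Feldman et al. (2018), we move the old drift into the last $r=\lceil1/(\eta\lambda)\rceil$ noise vectors. Define
$$
D=-\frac\eta\sigma\sum_{s<t-r}\alpha^{t-r-1-s}v_s,\qquad c_s=-\frac\eta\sigma v_s+\frac{\alpha^{s+1-t+r}}rD\quad\text{for }\max\{1,t-r\}\le s<t.
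$$
Set $c_t=-\eta v_t/\sigma$, and $c_s=0$ for $s<t-r$. Since $\|D\|\le\sqrt2C_1r\eta/\sigma$, every shift has norm at most $C\eta/\sigma$.

Expanding the recursion shows that the true state is the same function of $(W_1,(\zeta_s+c_s)_{s\le t})$ as the zero-answer state is of $(W_1,(\zeta_s)_{s\le t})$.

Conditionally on $S$, each $c_s$ is determined by $W_1$ and the earlier noise vectors, and hence also by $W_1$ and the earlier shifted vectors. A Gaussian shift by $c$ has a likelihood ratio with second moment $e^{\|c\|^2}$. Applying this successively to the at most $r+1$ nonzero shifts, and then using data processing, shows that the state holds at most
$$
C(r+1)\frac{\eta^2}{\sigma^2}=O(\beta/\lambda)
$$
nats. Theorem 1 with $2dT$ rounds completes the proof. ∎
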